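# Randomization Beats the Square-Root Bound for Convex Quadratic Programming in the Newton Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point and smoothing Newton methods for a convex quadratic program (QP) repeatedly solve one linear system with changing diagonal weights. For $q$ inequality constraints and arbitrarily many variables, the best known general bound is of order $\sqrt q$ solves per digit of accuracy. This paper shows that the exponent $1/2$ is not optimal for randomized methods that access the problem matrices only through these solves. Up to logarithmic factors, $q^{0.4998}$ solves per digit suffice, with every right-hand side counted separately. The result covers every solvable convex QP or linear program whose Newton matrices are nonsingular, given a bound on the size of a solution. No constraint qualification or condition number enters. It is an oracle bound: the method is obtained from the minimax theorem, and the computation between solves is not bounded.

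## I. Introduction

A real-time optimizer, such as the QP solver of a model predictive controller, is judged by its worst case. For second-order solvers the usual measure of that worst case is the number of linear systems solved. The regularized and smoothed Fischer-Burmeister method of Liao-McPherson, Huang and Kolmanovsky [1] solves the same system as a primal-dual interior point method, with different diagonal weights and right-hand sides. Active set methods [2] use limiting cases of it. The comparisons in [1] thus concern different rules for choosing the weights, and they raise the question of how few solves the best rule needs.

For $q$ constraints, $O(\sqrt q\log(1/\varepsilon))$ solves have been known to suffice since the late 1980s [3]–[5]. This bound underlies current execution time certificates for predictive control [6], and it was recently matched by a smoothing Newton method [7].

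This paper proves that a randomized method can do polynomially better. Theorem 1 replaces $\sqrt q$ by $q^{1/2-1/5000}$, under the assumptions of Section II. The dependence on the accuracy remains logarithmic, up to an iterated logarithm. Random probes and repeated uses of the same matrix are all counted as solves.

The theorem concerns the information that Newton systems provide. We give no bound on the work between solves, and the gain in the exponent is too small to matter numerically. What it establishes is that no square-root lower bound holds for randomized methods in this model.

Earlier improvements of the exponent need more structure. For linear programs, $\sqrt q$ can be replaced by the square root of the rank, up to logarithms [8]. This is no gain when the numbers of variables and constraints are comparable. Smaller exponents are known for unit capacity flows [9], for M-matrices [10], and for flows at low accuracy [11]. Reference [12] improves the dependence on the handicap of a complementarity problem and retains $\sqrt q$ in the monotone case. The method of [13] needs only logarithmically many matrices, but inverts each explicitly, which amounts to order $q$ solves here. To our knowledge, no exponent below $1/2$ was known for the total number of solves on general linear or quadratic programs.

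Several ingredients come from earlier work.

- We use a classical fixed point form of the optimality conditions, which is also used in [13], and rescale it in the spirit of Chubanov [14].
- We pass from priors to worst cases by Yao's principle [15], as was done for bandit convex optimization in [16].
- Singular value potentials were used to save matrix-vector products in [17].
- Our entropy pigeonhole argument is of the kind used in [18], and the reuse of random data is justified by description length, as in [19].

The main new step shows that a random sketch, taken once, stays informative after more coordinates have been rescaled than the sketch has columns.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^TPx$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The $i$-th row of $X$ is $X_i$, and $X_{\mathcal N}$ is $X$ with the rows outside $\mathcal N$ set to zero. The vectors supported on $\mathcal N$ form the space $\mathbb R^{\mathcal N}$. Minima ($\wedge$) and absolute values act componentwise. We write $a\lesssim b$ if $a\le C(\log q)^Cb$ for an absolute constant $C$. Except in Theorem 1 and Proposition 1, $q$ is assumed larger than an absolute constant.

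## II. Problem formulation

Let $H\succeq0$ be $n\times n$ and let $A$ be $q\times n$. We study

$$\min_z\ \tfrac12z^THz+f^Tz\quad\text{s.t.}\quad Az\le b. \tag{1}$$

With slack $y=b-Az$ and multiplier $v$, the optimality conditions are

$$Hz+f+A^Tv=0,\qquad v\wedge y=0. \tag{2}$$

**Assumption 1.** System (2) has a solution with $\|v^*-y^*\|\le\rho$, where $\rho>0$ is known.

**Assumption 2.** $\ker H\cap\ker A=\{0\}$.

Neither $z^*$ nor $v^*$ need be unique, and $H=0$ is allowed. A *solve* takes positive diagonal matrices $C,D$ and one right-hand side, and returns the solution of

$$\begin{bmatrix}H&A^T\\-CA&D\end{bmatrix}\begin{bmatrix}z\\v\end{bmatrix}=\begin{bmatrix}r_s\\r_c\end{bmatrix}. \tag{3}$$

This is the Newton system of [1]. Its Schur complement is $H+A^TD^{-1}CA$, so it is nonsingular exactly when Assumption 2 holds.

A *Newton-type method* knows $f$, $b$ and $\rho$, and accesses $H$ and $A$ only through solves. Its cost is the number of solves. The problem is fixed before the method draws its random numbers.

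## III. Some concepts from matrix analysis and probability

Let $s_j(X)$ be the singular values of $X$. We write

$$\|X\|_{(r)}=\Big(\sum_js_j^r\Big)^{1/r},\quad \|X\|_*=\|X\|_{(1)},\quad \varphi(X)=\sum_j\sqrt{s_j},\quad \|X\|_{\rm row}=\sum_i\|X_i\|.$$

For $0<r\le1$ the function $\|X\|_{(r)}^r$ is subadditive. Hölder's inequality $\|XY\|_{(r)}\le\|X\|_{(r_1)}\|Y\|_{(r_2)}$ holds whenever $1/r=1/r_1+1/r_2$ [20]. If $X$ has at most $L$ columns, then

$$\|ZX\|_*\le\sum_i\|Ze_i\|\,\|X_i\|,\qquad \|X\|_*\le\sqrt L\,\|X\|_F,\qquad \varphi(X)\le\sqrt{L\|X\|_*}. \tag{4}$$

In particular $\|X\|_*\le\|X\|_{\rm row}$.

For $a,b\ge0$ let $\mathrm{kl}(a,b)=a\log(a/b)-a+b=\int_b^a(a-t)t^{-1}dt$. Then

$$(a\wedge K-b\wedge K)^2\le2K\,\mathrm{kl}(a,b),\qquad \mathrm{kl}(a,b)\ge a/6\ \text{ if }a\ge2b. \tag{5}$$

Let $\bar x_t\in\mathbb R^{2q}$ be a nonnegative martingale with $\|\bar x_t\|_1\le1$. The *information gained* between stopping times $s\le t$ is $\mathbb E\sum_i\mathrm{kl}(\bar x_{t,i},\bar x_{s,i})$. It equals the expected increase of $\sum_i\bar x_i\log\bar x_i$. It is therefore additive over time, and its total is at most $1+\log 2q$.

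Burkholder's inequality [21] concerns a martingale $\xi_0,\dots,\xi_N$ in a Euclidean space. It states that $V=(\sum_t\|\xi_t-\xi_{t-1}\|^2)^{1/2}$ satisfies $\Pr(V>a)\le C\,\mathbb E\|\xi_N-\xi_0\|/a$, with $C$ absolute. Integrating this tail gives

$$\mathbb E\sqrt V\lesssim\sqrt{\mathbb E\|\xi_N-\xi_0\|}. \tag{6}$$

If $\xi_t\in[0,1]$ and $N\le q$, it also gives

$$\mathbb E[V\mid\mathcal F_0]\lesssim\xi_0+q^{-3}. \tag{7}$$

**Lemma 1.** Let $\Gamma\succeq0$ be a random $2q\times2q$ matrix with $\operatorname{tr}\Gamma\le q$ and $\mathbb E\operatorname{tr}\Gamma\le a$, where $a\ge1/q$. Let $\Gamma^j=\mathbb E[\Gamma\mid\mathcal G_j]$ for a filtration $\mathcal G_1\subset\dots\subset\mathcal G_{J+1}$. Then $\mathbb E\|\Gamma^{j+1}-\Gamma^j\|_*\lesssim a/\sqrt J$ for some $j\le J$.

*Proof.* Put $\mathcal D(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y)$. Then $\mathbb E\mathcal D(\Gamma^{j+1},\Gamma^j)$ is the expected increase of $\operatorname{tr}\Gamma^j\log\Gamma^j$. Since $|\operatorname{tr}\Gamma^j\log\Gamma^j|\lesssim\operatorname{tr}\Gamma^j+1/q$, some $j$ has $\mathbb E\mathcal D(\Gamma^{j+1},\Gamma^j)\lesssim a/J$.

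Relative entropy does not increase under a measurement [22]. Measuring with the projector onto the positive eigenspace of $X-Y$ and using (5) gives

$$\|X-Y\|_*^2\le2(\operatorname{tr}X+\operatorname{tr}Y)\,\mathcal D(X,Y).$$

The Cauchy-Schwarz inequality completes the proof. ∎

## IV. The algorithm and its properties

**Theorem 1.** There is a randomized Newton-type method with the following property. Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\rho$ and $0<p\le1/2$, and put $N=\lceil\log(4q\rho/\varepsilon)\rceil$. The method makes

$$O\big(q^{0.4998}\,N\log(N/p)\big)$$

solves, with an absolute implied constant. With probability at least $1-p$ it returns $(z,v)$ such that

$$Hz+f+A^Tv=0,\qquad\|v\wedge(b-Az)\|\le\varepsilon .$$

The method works with pairs $x=(v,y)\in\mathbb R^{2q}$. We always write $u=v+y$ and $w=v-y$, and we call the coordinates $v_i$ and $y_i$ *partners*.

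An *instance* consists of a symmetric matrix $Q$ with $\|Q\|<1$ and a vector $c$. Its *solution* is the pair $x$ with

$$x\ge0,\qquad v^Ty=0,\qquad w=Qu+c. \tag{8}$$

It exists and is unique, because $w\mapsto Q|w|+c$ is a contraction. The *mass* of the instance is $\|x\|_1$.

The last equation in (8) reads $y=Mv+\text{const}$, where $M=(I+Q)^{-1}(I-Q)\succ0$. A *scaling* is a matrix $S=\operatorname{diag}(d^{-1},d)$ with $d>0$. It replaces $x$ by $\hat x=Sx$ and $M$ by $\operatorname{diag}(d)M\operatorname{diag}(d)$, and so gives another instance $(\hat Q,\hat c)$. A *query* chooses a scaling and returns either $\hat c$ or one product $\hat Qu$. Section V shows that a query costs one solve.

A *prediction* selects one coordinate from each pair of partners. Its *loss* is the sum of the unselected coordinates of the solution.

**Proposition 1.** There is a randomized procedure that makes $O(q^{0.4998})$ queries and has expected loss at most $1/200$ on every instance of mass at most one.

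**Algorithm 1 (rescaling).**

1. Form the instance of Lemma 2 below with $\gamma=\varepsilon/(4\rho)$. Set $\beta=2\sqrt q\,\rho$.
2. Repeat $6N$ times:
   - Run the procedure of Proposition 1 independently $O(\log(N/p))$ times, with $c$ divided by $\beta$.
   - In each pair, select a coordinate by majority vote.
   - Rescale the instance, halving the selected coordinates and doubling their partners.
   - Set $\beta\leftarrow3\beta/4$.
3. Return the point $(z,v)$ that corresponds to $\hat u=0$ in the final scaling.

By the minimax theorem, it will suffice to prove Proposition 1 for an instance drawn from a known, finitely supported prior. To keep the game finite, each query vector is normalized and rounded to the grid $q^{-11}\mathbb Z^q$, and each answer is rounded to the same grid. Thus $\hat Qu$ is learned with error at most $q^{-10}\|u\|$, and $\hat c$ with error at most $q^{-10}$.

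Let $\mathcal F_t$ be generated by the random numbers drawn and the rounded answers seen up to time $t$. We call an $\mathcal F_t$-measurable quantity *known* at time $t$. The posterior mean and its *gap* are

$$\bar x_t=\mathbb E[x\mid\mathcal F_t],\qquad g_t=\bar v_t^T\bar y_t .$$

Selecting the coordinate with the larger mean in each pair gives conditional expected loss

$$\|\bar v_t\wedge\bar y_t\|_1\le\sqrt{q\,g_t}. \tag{9}$$

A gap of $1/T^2$ after $T$ queries would therefore reproduce the square-root bound. We will obtain a gap $\lesssim1/(T^2\Lambda)$, where $\Lambda$ is a small power of $q$.

Let $\Lambda=\lceil q^{1/2400}\rceil$, and let $T$ be the least multiple of $\Lambda^{64}$ above $q^{0.4998}$. Then $T\ge\Lambda^{1184}$. Put

$$\ell=\Lambda^4,\qquad\zeta=\Lambda^{-8},\qquad\alpha=\zeta^6,\qquad\sigma=\zeta\alpha,\qquad J=\zeta^{-2},$$

$$L=\alpha T,\qquad m=\zeta^4T,\qquad k=\zeta^2T,\qquad\kappa=\sigma^2/T,\qquad h=\sigma^8/T .$$

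The matrix to be sketched is

$$P=\tfrac12\operatorname{diag}(I-Q,\ I+Q),\qquad0\preceq P\preceq I .$$

A product with $P$ costs two queries.

A *round* first obtains $Q\bar u+c$ at the current mean. It then queries columns $Qe_i$ one at a time, until the column of every index with $\bar u_i>1/T$ at some time so far has been queried. No column is queried twice.

**Algorithm 2 (prediction for a known prior).**

1. Draw standard Gaussian $2q\times k$ matrices $G_1,\dots,G_J$ and obtain each $PG_j$.
2. Run $1/\alpha$ *epochs*. Each starts with $\mathcal O=\emptyset$ and has three parts.

   (a) For $j=1,\dots,J+1$, perform *stage* $j$:
   - Run $L/J$ rounds. Let $t_j$ be the end of the round whose gap has the least expectation. The index of this round is not random.
   - For each pair with $\bar u_i\ge h$ at time $t_j$ that has no coordinate in $\mathcal O$, add the coordinate with the larger mean at that time. Call the resulting set $\mathcal O_j$.
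   - If $j=1$, let $\mathcal B$ contain both coordinates of each pair with $\bar u_i\ge\kappa$ at time $t_1$.
   - If $j\le J$, draw $1/\sigma$ batches of $\lceil\log^2q\rceil$ *probes*, which are standard Gaussian vectors set to zero outside $\mathcal B$. Draw also a standard Gaussian $2q\times\sigma^{-20}$ matrix $G_j'$. Obtain the products of $P$ with all of these.

   (b) Let $S$ divide the coordinates in $\mathcal O\cap\mathcal B$ by $\Lambda/\alpha$ and those in $\mathcal O\setminus\mathcal B$ by $\Lambda$. It multiplies their partners by the same factors and fixes all other coordinates.

   (c) Run a *main phase* of $L+\ell$ rounds. Each also obtains $\hat Q\hat u+\hat c$ for the scaling $S$, at the scaled mean $S\bar x$ from the start of the round.
3. Select the coordinate with the larger mean in each pair.

**Theorem 2.** For every finitely supported prior on instances of mass at most one, Algorithm 2 makes $O(T)$ queries in expectation and has expected loss at most $1/1000$.

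**Remark 1.** Algorithm 2 reads only $O(\log q)$ bits of each entry of an answer. The gain therefore does not come from packing many answers into one real number. The exponents have not been optimized.

## V. The iteration matrix and computation of queries

Fix $u$ and impose $Hz+f+A^Tv=0$ and $v+y=u$. Eliminating $v$ gives $(H+A^TA)z=-f-A^T(u-b)$. Hence $w=Q_0u+c_0$ for a vector $c_0$ and

$$Q_0=I-2A(H+A^TA)^{-1}A^T .$$

This matrix is symmetric with $\|Q_0\|\le1$, and (2) holds exactly when $u=|w|$.

**Lemma 2.** Let $0<\gamma\le1/2$ and $(Q,c)=(1-\gamma)(Q_0,c_0)$.

1. This instance has mass at most $2\sqrt q\,\rho$.
2. Every query to it, under any scaling, costs one solve.
3. If a scaled instance has mass at most $\beta$, then the point $(z,v)$ corresponding to $\hat u=0$ satisfies $\|v\wedge y\|\le2\gamma\rho+\beta/\sqrt\gamma$.

*Proof.* Result 1: Let $w^\gamma$ solve $w=Q|w|+c$, and let $w^*=v^*-y^*$. Then $\|w^\gamma-w^*\|\le(1-\gamma)\|w^\gamma-w^*\|+\gamma\rho$. So $\|w^\gamma\|\le2\rho$.

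Result 2: The pairs satisfying $w=Qu+c$ are

$$v'=(1-\tfrac\gamma2)v+\tfrac\gamma2y,\qquad y'=\tfrac\gamma2v+(1-\tfrac\gamma2)y,$$

where $(z,v)$ satisfies the first equation of (2). Thus $\hat u=d^{-1}v'+dy'=Dv+Cy$ with positive diagonal $C,D$. Prescribing $\hat u$ amounts to (3) with right-hand side $(-f,\hat u-Cb)$. From its solution we recover $y=C^{-1}(\hat u-Dv)$ and then $\hat w=\hat Q\hat u+\hat c$. Replacing $f$ and $b$ by zero gives $\hat Q\hat u$.

Result 3: Let $\Delta$ denote the difference between the pair $(v',y')$ of this point and the solution of the instance. The quantity $\|\Delta u\|^2-\|\Delta w\|^2=4\Delta v^T\Delta y$ is invariant under scaling. Therefore

$$\gamma\|\Delta u\|^2\le\|\Delta u\|^2-\|Q\Delta u\|^2\le\|\Delta\hat u\|^2\le\beta^2 .$$

Now $v\wedge y=\frac12(u-|Q_0u+c_0|)$ is a 1-Lipschitz function of $u$. At $u=|w^\gamma|$ its norm is $\gamma\|w^\gamma\|/(2-2\gamma)\le2\gamma\rho$. ∎

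**Lemma 3.** Let $R=(I-Q^2)^{1/2}$, and let $\hat P$ be the matrix $P$ of the instance scaled by $S$. For every pair $x\in\mathbb R^{2q}$,

$$4\|x\|_P^2=\|w-Qu\|^2+\|Ru\|^2, \tag{10}$$

$$\|Sx\|_{\hat P}^2\le\|x\|_P^2+\|SPx\|^2. \tag{11}$$

*Proof.* Both sides of (10) equal $\|w\|^2+\|u\|^2-2w^TQu$.

For (11), let $\mathcal M=\operatorname{diag}(M,M^{-1})$, so that $P=\mathcal M(I+\mathcal M)^{-1}$. Then $\|x\|_P^2=\min_\xi\{\xi^T\mathcal M\xi+\|x-\xi\|^2\}$, with minimizer $\xi=x-Px$. The same formula for the scaled instance reads $\|Sx\|_{\hat P}^2=\min_\xi\{\xi^T\mathcal M\xi+\|S(x-\xi)\|^2\}$. Insert $\xi=x-Px$. ∎

## VI. Convergence of the algorithm

We first show that sums of $\ell$ consecutive steps of the posterior mean are nearly annihilated by $P$. After a suitable projection, they are nearly annihilated by a *known* matrix. Because that matrix is known, a martingale inequality transfers the property to single steps. The part removed by the projection is shrunk by the scaling $S$. Together these facts force a small gap.

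### A. Key properties of the posterior means

Suppose that $\tilde u$ and $\tilde w=Q\tilde u+c$ are known at time $t$. The solution satisfies $\|u\|=\|w\|$ and $\|u-\tilde u\|^2=\|w-\tilde w\|^2+\|R(u-\tilde u)\|^2$. Taking conditional expectations and using $4g_t=\|\bar u_t\|^2-\|\bar w_t\|^2$ gives

$$4g_t+\|\bar w_t-\tilde w\|^2+\mathbb E\big[\|R(u-\tilde u)\|^2\,\big|\,\mathcal F_t\big]=\|\bar u_t-\tilde u\|^2. \tag{12}$$

The identity also holds under any known scaling, with the same gap.

In our applications the vectors have norm at most $q$, and $\tilde w$ is known to within $q^{-8}$. Then (12) holds up to an error of $q^{-6}$. This is negligible in every bound below and is not displayed.

**Lemma 4.** If a round ends at time $t$ and gains information $\mathcal I$, then $\mathbb Eg_t+\mathbb E\|\bar x_t-x\|_P^2\lesssim\mathcal I/T$.

*Proof.* Let $\tilde u$ equal $\bar u_t$ on the indices whose columns have been queried, and equal the mean from the start of the round elsewhere. Then $\tilde w$ is known. On the remaining indices both means are at most $1/T$, so (5) gives $\mathbb E\|\bar u_t-\tilde u\|^2\le4\mathcal I/T$. This bounds the expectation of each term on the left of (12).

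By (10), $2\|\bar x_t-x\|_P$ is the norm of

$$\big(\bar w_t-\tilde w,\ R(\tilde u-u)\big)+\big(-Q(\bar u_t-\tilde u),\ R(\bar u_t-\tilde u)\big).$$

The second vector has norm $\|\bar u_t-\tilde u\|$, which proves the claim. ∎

There are $1/\alpha$ epochs, so one of them gains information $\lesssim\alpha$. We fix that epoch for the rest of the analysis. Let $\mathcal O$ be its final set, and let $\mathcal O'$ be the set of partners of $\mathcal O$. Note that $\mathcal B\subset\mathcal O\cup\mathcal O'$.

Among the rounds of its main phase, some residue class modulo $\ell$ gains information $\lesssim\alpha/\ell$. Number the ends of rounds so that this class ends at times $0,\ell,\dots,L$. Define

$$X=[\bar x_t-\bar x_{t-1}]_{t=1}^{L},\qquad Y=[\bar x_{a\ell}-\bar x_{(a-1)\ell}]_{a=1}^{L/\ell}.$$

Outside $\mathcal B$, split each mean as $\bar x\wedge2\kappa+(\bar x-2\kappa)_+$. For $Z\in\{X,Y\}$ this gives $Z=Z_{\mathcal B}+Z^{\rm lo}+Z^{\rm hi}$. Let $Z^\sharp$ be $Z^{\rm hi}$ with all but its $m$ longest rows set to zero.

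**Proposition 2.** The following hold for $Z\in\{X,Y\}$.

1. $\mathbb E[\|Z_i\|\mid\mathcal F_{t_j}]\lesssim\bar x_{t_j,i}+q^{-3}$ for all $i,j$. In particular $\mathbb E\|Z\|_{\rm row}\lesssim1$.
2. $\mathbb E\|Z_{\mathcal O'}\|_{\rm row}\lesssim\sigma^2$.
3. $\mathbb E\|Z^{\rm lo}\|_*\lesssim\sigma\alpha$, $\ \mathbb E\|Z^{\rm hi}\|_{\rm row}\lesssim\alpha$, and $\mathbb E\|Z-Z_{\mathcal B}-Z^\sharp\|_*\lesssim\zeta\alpha$.
4. $\mathbb E\|P^{1/2}Y\|_F^2\lesssim\alpha/(\ell T)$.
5. $\mathbb E\|SX\|_*\lesssim\alpha$.

*Proof.* Result 1: This is (7).

Result 2: By Lemma 4 and the choice of $t_j$, we have $\sum_j\mathbb Eg_{t_j}\lesssim\alpha J/(LT)=J/T^2$. A coordinate added to $\mathcal O$ in stage $j$ has mean at least $h/2$ at time $t_j$. So the partners of these coordinates have total mean at most $2g_{t_j}/h$. Result 1 now gives the bound $J/(T^2h)+q^{-2}\lesssim\sigma^2$.

Result 3: By (5), $\mathbb E\|Z^{\rm lo}\|_F^2\lesssim\kappa\alpha$. By (4), $\mathbb E\|Z^{\rm lo}\|_*\lesssim\sqrt{L\kappa\alpha}=\sigma\alpha$.

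For $i\notin\mathcal B$, let $\theta$ be the first of the times defining $Z$ at which $\bar x_i>2\kappa$. Applying (7) from time $\theta$ gives

$$\mathbb E\|Z^{\rm hi}_i\|\lesssim\mathbb E[\bar x_{\theta,i}1_{\theta<\infty}]+q^{-3}.$$

Since $\bar x_{t_1,i}<\kappa$, the second inequality of (5) bounds the expectation on the right by six times the contribution of coordinate $i$ to the information gained in the epoch. Summing over $i$ proves the second claim.

Finally, $\|Z^{\rm hi}-Z^\sharp\|_F\le\|Z^{\rm hi}\|_{\rm row}/\sqrt m$ and $\sqrt{L/m}=\zeta$. With (4), this proves the third.

Result 4: We have $\|P^{1/2}Y\|_F^2\le4\sum_a\|\bar x_{a\ell}-x\|_P^2$. Apply Lemma 4 to the chosen residue class.

Result 5: The rows in $\mathcal O'$ contribute $\lesssim\sigma^2\Lambda/\alpha\le\alpha/\Lambda$. The rows in $\mathcal O\cap\mathcal B$ contribute $\lesssim\alpha/\Lambda$ by Result 1. All other rows lie outside $\mathcal B$ and are not enlarged by $S$, so Result 3 applies. ∎

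### B. Key properties of the sketches

The following normalization controls rare, very large steps. Let

$$W=\big((Y^\sharp)^TY^\sharp+\alpha^2Y_{\mathcal B}^TY_{\mathcal B}+(\ell/T)^2I\big)^{-1/2},\qquad\Gamma=Y^\sharp W(Y^\sharp)^T.$$

Then

$$\|Y^\sharp W\|\le1,\qquad\|Y_{\mathcal B}W\|\le1/\alpha,\qquad\|W\|\le T/\ell,\qquad\mathbb E\operatorname{tr}W^{-1}\lesssim\alpha. \tag{13}$$

The last bound follows from $\operatorname{tr}W^{-1}\le\|Y^\sharp\|_*+\alpha\|Y_{\mathcal B}\|_*+\alpha$. The first implies $\operatorname{tr}\Gamma\le\|Y^\sharp\|_*$ and $\|\Gamma_i\|\le\|Y_i\|$.

**Proposition 3.** There are an orthogonal projector $\Pi$ and a symmetric matrix $0\preceq\tilde P\preceq I$, both known before the main phase, such that $\Pi$ vanishes on $\mathbb R^{\mathcal B}$ and the following hold with $\Pi'=I-\Pi$.

1. $\mathbb E\|P_{\mathcal B}\Pi Y^\sharp\|_*+\mathbb E\|P_{\mathcal B}\Pi X\|_*\lesssim\sigma\alpha$.
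2. $\mathbb E\|S\Pi'X\|_*\lesssim\alpha/\Lambda$.
3. With probability $1-O(q^{-10})$, for each $U\in\{\Pi,\Pi'\}$ and every $Z$ with at most $m$ nonzero rows, there are $Z',Z''$ with
$$Z^TU(P-\tilde P)\Pi Z=(Z')^TZ+Z^TZ'',\qquad\|Z'\|_*+\|Z''\|_*\lesssim\zeta\|Z\|_{\rm row}.$$
4. $|\mathbb E\operatorname{tr}(\Pi'P\Pi\Gamma)|\lesssim\zeta\alpha$.

Algorithm 2 does not use $\Pi$ or $\tilde P$, so they may be defined from the law of its run. Every quantity whose expectation we bound is at most $q^3$. Events of probability $O(q^{-10})$ can therefore be ignored.

*Proof.* *Construction of $\Pi$.* The *data of stage $j$* are $G_j$, $G_j'$, the probes of that stage, and the answers to all of them. Let $\mathcal G_j$ be generated by $\mathcal B,\mathcal O_1,\dots,\mathcal O_j$ and the data of stages $1,\dots,j-1$. Then $\mathcal G_j\subset\mathcal F_{t_j}$. By Lemma 1 we can fix $j\le J$ with

$$\mathbb E\|\Gamma^{j+1}-\Gamma^j\|_*\lesssim\zeta\alpha. \tag{14}$$

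Let $\Gamma^\circ$ be $\Gamma^j$ with all entries outside $\mathcal O_j\times\mathcal O_j$ set to zero. Let $\mathcal W_0\subset\mathbb R^{\mathcal O_j\setminus\mathcal B}$ be spanned by its eigenvectors with eigenvalue above $\lambda=\sigma^6/T$. Put $\mathcal W_1=\mathcal W_0+\mathbb R^{\mathcal B}$.

For $r=1,\dots,1/\sigma$, let $\Pi^r$ project onto $\mathcal W_r^\perp$. Let $\mathcal N_r$ contain the coordinates $i$ for which the root mean square of the observed values $(\Pi^rP\xi)_i$ exceeds $\sigma$, where $\xi$ runs over batch $r$ of stage $j$. Put $\mathcal W_{r+1}=\mathcal W_r+\mathbb R^{\mathcal N_r}$.

Batch $r$ is independent of $(P,\mathcal B,\Pi^r)$. Given these, $(\Pi^rP\xi)_i$ is a centered Gaussian with standard deviation $\|P_{\mathcal B}\Pi^re_i\|$. So, with probability $1-q^{-10}$, for all $r$ this norm is at most $3\sigma$ outside $\mathcal N_r$ and at least $\sigma/3$ on $\mathcal N_r$. Since $\|P_{\mathcal B}\Pi^r\|_F^2\le|\mathcal B|\le2/\kappa$, it follows that

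$$|\mathcal B|+\sum_r|\mathcal N_r|\lesssim T\sigma^{-5}. \tag{15}$$

The sets $\mathcal N_r$ are disjoint. By Proposition 2.3 we can therefore fix $r$ with

$$\mathbb E\big(\|X^{\rm hi}_{\mathcal N_r}\|_{\rm row}+\|Y^{\rm hi}_{\mathcal N_r}\|_{\rm row}\big)\lesssim\sigma\alpha .$$

Set $\Pi=\Pi^r$ and $\mathcal N=\mathcal N_1\cup\dots\cup\mathcal N_{r-1}$.

*Result 1.* By (4), $\|P_{\mathcal B}\Pi Z\|_*\le3\sigma\|Z\|_{\rm row}+\|Z_{\mathcal N_r}\|_{\rm row}$. Apply this to $Y^\sharp$ and $X^{\rm hi}$, and use $\mathbb E\|X^{\rm lo}\|_*\lesssim\sigma\alpha$.

*Result 2.* The rows of $\Pi'X$ in $\mathcal B\cup\mathcal N$ are those of $X$. Its rows outside $\mathcal B\cup\mathcal N\cup\mathcal O$ vanish. There are three kinds of nonzero rows.

- Rows in $\mathcal O'$ or $\mathcal O\cap\mathcal B$ contribute $\lesssim\alpha/\Lambda$, as in Proposition 2.5.
- Rows in $\mathcal O\setminus\mathcal B$ are rows of $\Pi'(X-X_{\mathcal B})$ and are divided by $\Lambda$. They contribute $\lesssim\alpha/\Lambda$ by Proposition 2.3.
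- Rows in $\mathcal N\setminus(\mathcal O\cup\mathcal O')$ belong to a set known at time $t_{J+1}$, when their means are below $h$. By (15) and Proposition 2.1 they contribute $\lesssim hT\sigma^{-5}=\sigma^3$.

*Result 3.* The observed products give two estimates of $P$, namely $PG_jG_j^T/k$ and $\sigma^{20}PG_j'(G_j')^T$, up to negligible rounding errors. For an index set $\mathcal A$ of size $a\le m$, use the first estimate if $a\ge\sigma^{-19}$ and the second otherwise. Call it $P^{\rm est}$. We claim that, with probability $1-O(q^{-10})$, for all such $\mathcal A$ and both $U$,

$$\big\|[U(P^{\rm est}-P)\Pi]_{\mathcal A\times\mathcal A}\big\|_F\le7\zeta\sqrt a. \tag{16}$$

The matrix $G_j'$ is independent of $(P,\Pi)$. So, with the required probability, all entries of the error for the second estimate are $O(\sigma^{10}\sqrt{\log q})$. This proves (16) for $a<\sigma^{-19}$.

The projector $\Pi$ may depend on $G_j$, and here we use a counting argument. Condition on the instance, on $G_1,\dots,G_{j-1}$, and on the Gaussian vectors drawn during the epoch, before they are restricted to $\mathcal B$. All of these are independent of $G_j$. Together with $\mathcal B,\mathcal O_1,\dots,\mathcal O_j$ they determine $\Pi$. The logarithm of the number of choices of these sets and of $\mathcal A$ is $\lesssim J/h=k\zeta^{-4}\sigma^{-8}$.

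Fix one choice. The columns of $PU$ and $\Pi$ indexed by $\mathcal A$ lie in a space of dimension $2a$, and both matrices are contractions. Hence the left side of (16) is at most $\|GG^T-I\|_F$, where $G$ is $2a\times k$ with independent $N(0,1/k)$ entries.

Since $\mathbb E\|GG^T-I\|_F^2\le6a^2/k$, the set

$$\{G:\ \|G\|\le4,\ \|GG^T-I\|_F\le5a/\sqrt k\}$$

has probability at least $1/2$. By Gaussian isoperimetry [23], $G$ lies within Frobenius distance $s$ of this set except with probability $e^{-ks^2/2}$. Taking $s^2=\sigma^{-9}$ permits a union bound over all choices. The error is then at most $5a/\sqrt k+8s+s^2$. This is below $6\zeta\sqrt a$ for $\sigma^{-19}\le a\le m$, which proves (16).

Let $\tilde P$ be the matrix of the first instance in the support of the prior that satisfies all the inequalities (16) in place of $P$. Put $\tilde P=0$ if there is none. Both $\Pi$ and $\tilde P$ are $\mathcal G_{j+1}$-measurable. When (16) holds, every principal submatrix of $E=U(P-\tilde P)\Pi$ of order $a\le m$ has Frobenius norm at most $14\zeta\sqrt a$.

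Order the nonzero rows of $Z$ by decreasing length. On these coordinates write $E=E'+(E'')^T$, where $E'$ is lower triangular and $E''$ is strictly lower triangular. The first $a$ rows of $E'$ lie in the leading $a\times a$ block, so $\sum_{i\le a}\|E'_i\|\le14\zeta a$. Summation by parts and (4) give

$$\|(E')^TZ\|_*\le\sum_i\|E'_i\|\,\|Z_i\|\le14\zeta\|Z\|_{\rm row}.$$

The same holds for $E''$. Take $Z'=(E')^TZ$ and $Z''=(E'')^TZ$.

*Result 4.* Result 3 and $\|Y^\sharp W\|\le1$ give

$$\mathbb E\big|\operatorname{tr}\big(U(P-\tilde P)\Pi\Gamma\big)\big|\lesssim\zeta\alpha,\qquad U\in\{\Pi,\Pi'\}. \tag{17}$$

By measurability,

$$|\mathbb E\operatorname{tr}(\Pi'\tilde P\Pi\Gamma)|=|\mathbb E\operatorname{tr}(\Pi'\tilde P\Pi\Gamma^{j+1})|\le\mathbb E\|\Pi\Gamma^{j+1}\Pi'\|_* .$$

By (14) it remains to show that $\mathbb E\|\Pi\Gamma^j\Pi'\|_*\lesssim\zeta\alpha=\sigma$. We split $\Gamma^j$ into three parts.

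- The first is $\Gamma^\circ$. The space $\mathcal W_0$ is invariant under $\Gamma^\circ$ and is annihilated by $\Pi$. So $\Pi\Gamma^\circ\Pi'$ has norm at most $\lambda$ and rank at most $|\mathcal B\cup\mathcal N|$. By (15) it contributes $\lesssim\sigma$.
- The second consists of the entries in a row or column indexed by a partner of $\mathcal O_j$. Since $\|\Gamma_i\|\le\|Y_i\|$, it contributes $\lesssim\sigma^2$ by Proposition 2.2.
- Each remaining entry lies in a row or column whose index is neither in $\mathcal O_j$ nor a partner of it. These coordinates have mean below $h$ at time $t_j$. By Proposition 2.1 this part has squared Frobenius norm $\lesssim h$. Also $\mathbb E\operatorname{rank}\Pi'\lesssim\alpha/\lambda+T\sigma^{-5}\lesssim T\sigma^{-6}$. So it contributes $\lesssim\sqrt{hT\sigma^{-6}}=\sigma$. ∎

### C. Residuals of the steps

**Lemma 5.** $\mathbb E\|\tilde P^{1/2}\Pi Y\|_*\lesssim\alpha/\ell$.

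*Proof.* Put $Y^\flat=Y-Y_{\mathcal B}-Y^\sharp$ and

$$\Xi=\operatorname{tr}(\Pi P\Pi\Gamma)=\langle\Pi Y^\sharp,\ P\Pi Y^\sharp W\rangle .$$

Substitute $\Pi Y^\sharp=Y-Y_{\mathcal B}-Y^\flat-\Pi'Y^\sharp$ in the first argument. By (13),

$$\Xi\le\sqrt{T/\ell}\,\|P^{1/2}Y\|_F\sqrt\Xi+\alpha^{-1}\|P_{\mathcal B}\Pi Y^\sharp\|_*+\|Y^\flat\|_*-\operatorname{tr}(\Pi'P\Pi\Gamma).$$

The first term is at most $\frac12\Xi+\frac T{2\ell}\|P^{1/2}Y\|_F^2$. Propositions 2 and 3 then give

$$\mathbb E\,\Xi\lesssim\alpha/\ell^2+\sigma+\zeta\alpha=3\alpha/\ell^2 .$$

By (17) the same bound holds with $\tilde P$ in place of $P$. Hölder's inequality gives

$$\|\tilde P^{1/2}\Pi Y^\sharp\|_*\le\big(\operatorname{tr}(\Pi\tilde P\Pi\Gamma)\cdot\operatorname{tr}W^{-1}\big)^{1/2}.$$

By (13) and Cauchy-Schwarz, the expectation of this is $\lesssim\alpha/\ell$. Finally, $\Pi Y=\Pi Y^\sharp+\Pi Y^\flat$ and $\mathbb E\|Y^\flat\|_*\lesssim\zeta\alpha$. ∎

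**Lemma 6.** $\mathbb E\,\varphi(\hat P^{1/2}SX)\lesssim\sqrt{L\alpha/\Lambda}$.

*Proof.* Put $F=\tilde P^{1/2}\Pi$. This matrix is known at time $0$, so $F\bar x_t$ is a martingale.

Let $X^a$ be the $a$-th block of $\ell$ columns of $X$. Let $\Theta_a$ project onto the orthogonal complement of the first $a-1$ columns of $FY$. It is known at the start of block $a$. The numbers $\|\Theta_aFYe_a\|$ are the Gram-Schmidt lengths of $FY$, so their sum is at most $\|FY\|_*$.

A matrix $Z$ with $\ell$ columns has $\varphi(Z)\le\ell^{3/4}\|Z\|_F^{1/2}$. Hence (6), Cauchy-Schwarz and Lemma 5 give

$$\sum_a\mathbb E\,\varphi(\Theta_aFX^a)\lesssim\ell^{3/4}\sqrt{\frac L\ell\cdot\frac\alpha\ell}=\frac{\sqrt{L\alpha}}\Lambda .$$

The matrix $FX$ differs from $[\Theta_aFX^a]_a$ by a matrix of rank at most $L/\ell$. Its $L/\ell$ largest singular values contribute at most $\sqrt{(L/\ell)\|X-X_{\mathcal B}\|_*}$ to $\varphi(FX)$. The others are dominated by those of $[\Theta_aFX^a]_a$. Thus $\mathbb E\varphi(FX)\lesssim\sqrt{L\alpha}/\Lambda$.

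We now return from $\tilde P$ to $P$. Replacing $\Pi X$ by $\Pi X^\sharp$, or conversely, costs $\lesssim\sqrt{L\zeta\alpha}$ in expectation. Let $E$ be the difference of the Gram matrices of $P^{1/2}\Pi X^\sharp$ and $FX^\sharp$. By Proposition 3.3 and Hölder's inequality, $\varphi(E)\lesssim\sqrt\zeta\,\|X^\sharp\|_{\rm row}$. Subadditivity with exponent $1/4$, applied to the Gram matrices, gives

$$\varphi(P^{1/2}\Pi X^\sharp)\le\varphi(FX^\sharp)+\sqrt{L\,\varphi(E)} .$$

Since $\zeta^{1/4}=\Lambda^{-2}$, we obtain $\mathbb E\varphi(P^{1/2}\Pi X)\lesssim\sqrt{L\alpha}/\Lambda$.

Outside $\mathcal B$ the entries of $S$ are at most $\Lambda$. So (11) gives, for every $\xi$,

$$\|S\xi\|_{\hat P}^2\le2\Lambda^2\|\xi\|_P^2+(\Lambda/\alpha)^2\|P_{\mathcal B}\xi\|^2 .$$

Consequently

$$\varphi(\hat P^{1/2}SX)\lesssim\sqrt\Lambda\,\varphi(P^{1/2}\Pi X)+\sqrt{\Lambda/\alpha}\,\varphi(P_{\mathcal B}\Pi X)+\varphi(S\Pi'X).$$

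Each term has expectation $\lesssim\sqrt{L\alpha/\Lambda}$. For the last two, use (4) and Propositions 3.1 and 3.2. ∎

### D. Reduction of the gap

**Lemma 7.** Let $\delta=1/(T\sqrt\Lambda)$. With probability at least $1-1/2000$, some $t\in\{1,\dots,L\}$ has $g_t\lesssim\delta^2$.

*Proof.* We work in the instance scaled by $S$ and omit the hats. Let $U$ have columns $\bar u_t-\bar u_{t-1}$. Put $r_t=\bar w_t-Q\bar u_t-c$, and let $E$ have columns $r_t-r_{t-1}$.

By (10), Lemma 6, Proposition 2.5 and Markov's inequality, with the stated probability,

$$\|E\|_{(1/2)}+\|RU\|_{(1/2)}\lesssim\frac{L^2}{T\Lambda},\qquad\|U\|_*\lesssim\frac LT .$$

Let $V=[r_1,\dots,r_L]$. Then $V=r_0\mathbf 1^T+E\Omega$, where $\Omega$ is the upper triangular matrix of ones. Its singular values are $O(L/j)$, so $\|\Omega\|_*\lesssim L$. Also $\|r_0\|\le4\Lambda/\alpha$, so the rank one term is of lower order. Hölder's inequality gives

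$$\|V\|_{(1/3)}\lesssim\frac{L^3}{T\Lambda},\qquad\|V^TQU\|_{(1/4)}\lesssim L^4\delta^2 .$$

Let $Z$ be obtained by stacking $RU$, $\delta^{-1}V^TQU$ and $\delta I$. Then $\|Z\|_{(1/4)}\lesssim L^4\delta$. So the geometric mean of the $L$ singular values of $Z$ is $\lesssim\delta$. This equals the geometric mean of its Gram-Schmidt lengths.

Hence there are $t$ and $a\in\mathbb R^L$, with $a_t=1$ and all later entries zero, such that $\|Za\|\lesssim\delta$. Reading off the three blocks,

$$\|RUa\|\lesssim\delta,\qquad|r_t^TQUa|\lesssim\delta^2,\qquad\|a\|\lesssim1 .$$

For every fixed $a$ of this form with $\|a\|\le\Lambda$, the vector $\tilde u=\bar u_t-Ua$ is an affine combination of $\bar u_0,\dots,\bar u_{t-1}$. The main phase has queried all of these by time $t$. Thus (12) applies and gives

$$4g_t\le\|Ua\|^2-\|r_t+QUa\|^2\le\|RUa\|^2+2|r_t^TQUa| .$$

Almost surely this holds for all rational $a$, and by continuity for all $a$ simultaneously. We may therefore insert the vector found above, although it depends on the instance and on later answers. ∎

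*Proof of Theorem 2.* Step 1 makes $2Jk=2T$ queries. The probes and the matrices $G_j'$ need $O(\alpha^{-1}J\sigma^{-20})=O(\Lambda^{1184})=O(T)$ queries in total. There are $O(T)$ rounds, each with $O(1)$ queries besides columns. By Doob's maximal inequality, the expected number of column queries is at most $T\,\mathbb E\|u\|_1\le T$.

The process $\|\bar v_t\wedge\bar y_t\|_1$ is a supermartingale bounded by one. Stop it when the gap first satisfies the bound of Lemma 7. By (9), the expected loss is at most $1/2000$ plus a term $\lesssim\sqrt q\,\delta$. Since $q\delta^2\le q^{1/2500-1/2400}$, that term tends to zero. ∎

### E. Global convergence

*Proof of Proposition 1.* For bounded $q$, the instance can be read with $q+1$ queries. Let $q$ be large.

Algorithm 2 uses scalings from a finite set. Call two instances of mass at most one equivalent if their rounded solutions agree and they give the same rounded answer to every rounded query under these scalings. There are finitely many classes. Choose a representative of each.

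By Theorem 2 and Markov's inequality, Algorithm 2 can be cut off after $O(T)$ queries, with expected loss at most $2/1000$ for every prior on the representatives. The cut-off algorithm is a mixture of deterministic decision trees of depth $O(T)$, of which there are finitely many. By the minimax theorem, one mixture of these trees has expected loss at most $2/1000$ on every representative.

A tree makes the same prediction on equivalent instances, and its losses on them differ by at most $2q^{-10}$. This proves the claim. ∎

*Proof of Theorem 1.* We show that, with probability at least $1-p$, the mass in Algorithm 1 is always at most $\beta$. This holds initially by Lemma 2.

Suppose it holds at the start of an iteration. By Markov's inequality, each prediction has loss at most $\beta/32$ with probability at least $0.84$. By Hoeffding's inequality, at least three quarters of the predictions are this good, except with probability $p/(6N)$.

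If the majority misses a nonzero coordinate, then the good predictions that miss it make up at least a quarter of all predictions. So the loss of the majority is at most $\beta/8$. After rescaling, the mass is at most

$$\tfrac12\beta+\tfrac32\cdot\tfrac18\beta<\tfrac34\beta .$$

A union bound over the $6N$ iterations proves the claim.

At the end, $\beta=2\sqrt q\,\rho\,(3/4)^{6N}\le\varepsilon\sqrt\gamma/2$. Lemma 2.3 gives $\|v\wedge y\|\le\varepsilon$, and the returned point satisfies the first equation of (2) exactly. By Lemma 2.2 the number of solves is $O(q^{0.4998}N\log(N/p))$. ∎

## VII. Conclusion

For solvable convex QPs with nonsingular Newton matrices and a known bound on a solution, a randomized method needs only $q^{0.4998}$ Newton solves per digit, up to logarithmic factors, when the computation between solves is free. The square-root bound shared by interior point and smoothing Newton methods is therefore not the limit of what their linear systems reveal. The best exponent remains open, as does the question of whether an exponent below $1/2$ can be reached with polynomial work between solves.
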